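# Finitely Many Diagrams Suffice: Optimal Forecasts of Gradient Descent from Sublinear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that diagrams measured before training are a complete basis for forecasting its outcome. Take $n\le d^{1-\delta}$ samples from an unknown, well-conditioned Gaussian source in dimension $d$, with no low-rank assumption. For every rotation-invariant target, such as the test loss of SGD, a forecaster that reads only diagrams with $O(1/\delta)$ nodes matches the minimax accuracy, at the cost of a constant factor in $n$. The reason is a general comparison theorem. For Gaussian mixtures whose mixing laws have small Poincaré constant, Hellinger distance is equivalent, up to a small remainder, to the Euclidean distance between low-order cumulants. We evaluate this distance for every pair of well-conditioned Gaussian least-squares problems. For non-Gaussian, strongly log-concave data, we prove that optimal tests need only interactions among $O(1/\delta)$ samples.

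## 1. Introduction

Training by stochastic gradient descent (SGD) is costly, and one would like to know its outcome in advance. Anonymous (n.d.) expands the test loss of SGD in diagrams, which are contractions of loss derivatives at initialization, and proposes selecting models by measuring a few of them. A key question is what this method misses. A diagram arises as a Taylor coefficient, whereas a forecaster could use its data in any way at all.

We prove that for Gaussian sources with polynomially fewer samples than dimensions, **the method misses nothing**. A finite list of diagrams is minimax optimal up to a constant factor in sample size (Theorem 2). The list does not depend on the network, learning rate, batch size, epoch number, or desired accuracy. It remains optimal where the Taylor series that suggested it diverges.

The difficulty is the lower bound. We must show that two sources with nearly equal diagrams defeat every test, even when each is easy to tell from pure noise. We do so by proving that **posterior means are nearly polynomial** under any prior with small Poincaré constant. It follows that **cumulants determine statistical distance**, with dimension-free constants (Theorem 1). A second form of the argument treats **non-Gaussian data** (Theorem 3).

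### 1.1. Related Work

Dicker (2014) estimated the best linear predictor's risk from about $\sqrt d$ isotropic samples. Verzelen & Gassiat (2018) showed that unknown covariance makes this much harder. Kong & Valiant (2017; 2018) used cycle and path statistics to estimate spectra and optimal least-squares risk from sublinear data, with worst-case lower bounds for the latter. They asked about more general models and losses. These works analyze particular functionals. We treat all invariant functionals at once and characterize the difficulty of every pair of instances.

Our forecaster is modeled on the canonical tester of Valiant (2011), which treats permutation-invariant properties of discrete distributions. Its error is a modulus of continuity in the sense of Donoho & Liu (1991).

Moment matching is the usual way to compare mixtures (Wu & Yang, 2020), including mixtures over group orbits (Bandeira et al., 2020). Those bounds compare the noise with the *radius* of the mixing law. Ours compares it with the *Poincaré scale*, which here is smaller by a power of $d$. For single Gaussians, two cumulants determine statistical distance (Devroye et al., 2018). Gram matrices with independent entries are nearly Gaussian for $n\ll d^{1/3}$, up to logarithms (Bubeck et al., 2016; Bubeck & Ganguly, 2018). Chételat & Wells (2019) go beyond that range for isotropic Gaussian data.

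The low-degree heuristic (Hopkins, 2018) predicts that polynomials are as powerful as efficient tests. It has versions for two planted laws (Rush et al., 2023), invariant tensor problems (Kunisky et al., 2024), and functions of few coordinates (Kunisky, 2024). Hsieh et al. (2026) derive rigorous consequences for certain symmetric problems and statistics. In our setting we prove the prediction against all tests, efficient or not.

Two ingredients are borrowed. Iterated Poincaré inequalities appear in Adamczak & Wolff (2015) and Fathi (2021). Comparing laws through their drifts goes back to Föllmer (1985) and underlies the analysis of diffusion models (Chen et al., 2023), where Gatmiry et al. (2024) combine it with polynomial approximation.

## 2. Background and Notation

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a tensor, $\|\cdot\|$ for an $L^2$ norm, and $\mathrm{sd}$ for standard deviation. For densities $f,f'$, put $\mathrm{Hel}^2=\int(\sqrt f-\sqrt{f'})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$.

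Fix $\lambda\ge1$ and $\delta\in(0,1)$. Constants $C,c>0$ may depend on fixed parameters such as $\lambda,\delta$, degrees, and tensor orders. They never depend on dimension or sample size. The dimension $d$ is always sufficiently large.

### 2.1. A Spinning Scene: Sources and Targets

A sample is a fixed finite list of tensors over $\mathbb R^d$, possibly symmetric, of orders at most $R$. The group $SO(d)$ acts on samples, and so do its generators, the skew matrices $\Omega$. A *source* is a law $P=\mathcal N(\mu,\Sigma)$ on samples such that

$$I\preceq\Sigma\preceq\lambda I,\qquad |\Omega\mu|^2+|\Omega\Sigma-\Sigma\Omega|^2\le\lambda^2|\Omega|^2\quad\text{for all }\Omega. \tag{1}$$

On the right, $|\Omega|$ is the norm of the $d\times d$ matrix. After rescaling and enlarging $\lambda$, sources include:

- **Regression:** a centered Gaussian pair $(x,y)$ with any well-conditioned covariance.
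- **Classification:** one example from each of finitely many Gaussian classes, with bounded means and any well-conditioned covariances.
- **Landscapes:** the Taylor coefficients of a polynomial loss, observed in isotropic Gaussian noise. Each mean coefficient must have bounded operator norm as a $d\times d^{r-1}$ matrix. Its rank is unrestricted.

A *target* is a rotation-invariant real function $\Phi$ on a rotation-closed class $\mathcal P$ of sources. One example is the expected test loss, when finite, of SGD on any network whose first layer is fully connected and isotropically initialized. Indeed, rotating the inputs together with the first-layer weights commutes with every update. The training-set size and schedule are arbitrary.

A *pilot* consists of $n$ independent samples. Its *rotated* version is $Y=(gx_1,\dots,gx_n)$, with one Haar-random $g\in SO(d)$.

### 2.2. A Countable Cast: Diagrams and Cumulants

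A *diagram* has nodes, each carrying one of a sample's tensors. Edges contract all indices in pairs, and ties partition the nodes into classes. We evaluate a diagram on a pilot by assigning distinct samples to its classes and averaging over assignments. For landscapes these are the diagrams of Anonymous (n.d.), with cycles allowed.

Let $\mathcal D_L$ be the span of the diagrams with at most $L$ nodes. Its dimension is bounded independently of $n$ and $d$. By the first fundamental theorem of invariant theory (Weyl, 1939), if $d>LR$ then $\mathcal D_L$ consists of all polynomials of degree at most $L$ that are invariant under rotating the pilot and permuting its samples.

For random vectors $Y,Y'$ with cumulant tensors $\kappa_k$, put

$$\Delta_L(Y,Y')=\sum_{k=1}^L|\kappa_k(Y)-\kappa_k(Y')|.$$

For sources, $\Delta_L(P,P')$ and $\mathrm{Hel}(P,P')$ refer to their rotated pilots of size $n$.

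### 2.3. A Hidden Hand: Concentrated Mixtures

A vector $Y\in\mathbb R^p$ is a *$\rho$-mixture*, where $\rho\le1$, if $Y\mid\omega\sim\mathcal N(\mu,\Sigma)$ for a compactly supported random parameter $\omega=(\mu,\Sigma)$ with $I\preceq\Sigma\preceq\lambda I$ and

$$\operatorname{Var}\phi(\omega)\le\rho^2\,\mathbb E|\nabla\phi(\omega)|^2\quad\text{for all smooth }\phi. \tag{2}$$

Rotated pilots are examples. The Frobenius metric on $SO(d)$ has Ricci curvature $(d-2)/4$, so Haar measure has Poincaré constant at most $4/(d-2)$ (Bakry et al., 2014). By (1), the map $g\mapsto\omega$ is $\lambda\sqrt n$-Lipschitz. Thus we may take

$$\rho^2=4\lambda^2n/(d-2). \tag{3}$$

## 3. Completeness of the Diagram Calculus

### 3.1. Role of Polynomials

**Key Lemma 1.** *Let $Y$ be a $\rho$-mixture, and let the scalar $\psi(\omega,y)$ be affine in $y$ with bounded coefficients. For every $K\ge0$ there is a polynomial $q$ of degree at most $K$ with*

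$$\|\mathbb E[\psi\mid Y]-q(Y)\|\le C\rho^{K/2}\|\psi\|.$$

A law can be generated by a diffusion whose drift is a posterior mean. The best polynomial approximation to that drift depends on finitely many moments. This leads to our main comparison.

**Theorem 1.** *For $K\ge1$ and any two $\rho$-mixtures $Y,Y'$ in $\mathbb R^p$,*

$$c\min\{1,\Delta_{2K}\}\ \le\ \mathrm{Hel}(Y,Y')\ \le\ C\left(\Delta_{2K}+\sqrt p\,\rho^{K/6}\right).$$

*Moreover, $\Delta_{2K}\le C\gamma$ whenever $\gamma\le c$ and every polynomial $q$ of degree at most $2K$ satisfies*

$$|\mathbb Eq(Y)-\mathbb Eq(Y')|\le\gamma\,\big(\mathrm{sd}\,q(Y)+\mathrm{sd}\,q(Y')\big). \tag{4}$$

*The constants depend only on $K$ and $\lambda$.*

Appendices A and B contain the proofs. For pilots with $n\le d^{1-\delta}$, we have $p\le Cd^{R+1}$ and, by (3), $\rho^2\le Cd^{-\delta}$. So for any fixed $A>0$ and $K>(12A+6R+6)/\delta$,

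$$c\min\{1,\Delta_{2K}(P,P')\}\le\mathrm{Hel}(P,P')\le C\Delta_{2K}(P,P')+d^{-A}. \tag{5}$$

### 3.2. Recipe for an Optimal Forecast

The *diagram forecaster* has parameters $L,J,\gamma$.

1. Draw $J$ pilots of size $n$. For each $q\in\mathcal D_L$, let $\bar q$ be its average over them.
2. Call $P\in\mathcal P$ *plausible* if $|\bar q-\mathbb E_Pq|\le\gamma\,\mathrm{sd}_Pq$ for all $q\in\mathcal D_L$.
3. Output the midpoint of the range of $\Phi$ over plausible sources, or $0$ if there is no such midpoint.

It sees the data only through a bounded number of diagram values.

**Theorem 2.** *There are constants $L=O(1/\delta)$, $J$, $\gamma$, $c_0$ with the following property. For any $n\le d^{1-\delta}$, class $\mathcal P$, and target $\Phi$, let*

$$w_n=\tfrac12\sup\{|\Phi(P)-\Phi(P')|:P,P'\in\mathcal P,\ \Delta_L(P,P')\le c_0\}.$$

*(a) If $\varepsilon<w_n$, no forecaster using $n$ samples has error at most $\varepsilon$ with probability $2/3$ for every $P\in\mathcal P$.*

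*(b) The diagram forecaster, using $Jn$ samples, has error at most $w_n$ with probability at least $0.99$ for every $P\in\mathcal P$.*

*Proof.* Take $A=1$ and $L=2K$ in (5). Choose $c_0$ so that $\Delta_L\le c_0$ forces $\mathrm{Hel}<1/3$.

(a) Choose $P,P'$ with $\Delta_L\le c_0$ and $|\Phi(P)-\Phi(P')|>2\varepsilon$. A successful forecaster lands within $\varepsilon$ of $\Phi(P)$ with probability at least $2/3$ under each rotation of $P$, and at most $1/3$ under each rotation of $P'$. The rotated pilots would then have $\mathrm{TV}\ge1/3$, a contradiction.

(b) Expand in an orthonormal basis of the centered statistics. Under the true $P$,

$$\mathbb E\sup_{q\in\mathcal D_L\text{ nonconstant}}\frac{(\bar q-\mathbb E_Pq)^2}{\operatorname{Var}_Pq}\le\frac{\dim\mathcal D_L}{J}.$$

So $P$ is plausible with probability at least $0.99$ if $J\ge100\dim\mathcal D_L/\gamma^2$.

Any two plausible sources satisfy (4) on $\mathcal D_L$. For rotated pilots, averaging a polynomial over rotations and permutations preserves its mean and does not increase its variance. Hence (4) holds for all polynomials of degree at most $L$. For small $\gamma$, Theorem 1 gives $\Delta_L\le c_0$. The plausible targets therefore span an interval of length at most $2w_n$. ∎

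## 4. Consequences and Applications

### 4.1. Least Squares

Let $(x,y)$ be a centered Gaussian source with loss $\frac12(y-\theta\cdot x)^2$. Put $H=\mathbb Exx^\top$, $b=\mathbb Eyx$, and $v=\mathbb Ey^2$. At $\theta=0$, the mean loss has Hessian $H$ and gradient $-b$. Write $[f]=|f(P)-f(P')|$.

**Proposition 1.** *Fix $A,K$ as in (5), and let $K\le n\le d^{1-\delta}$. For any two least-squares sources, $\Delta_{2K}\asymp\Gamma$, where*

$$\Gamma=\sqrt n\,[v]+\sum_{j=1}^K\Big(\frac nd\Big)^{j/2}[\operatorname{tr}H^j]+\sqrt d\sum_{j=2}^K\Big(\frac nd\Big)^{j/2}[b^\top H^{j-2}b].$$

*Hence $c\min\{1,\Gamma\}\le\mathrm{Hel}(P,P')\le C\Gamma+d^{-A}$.*

Appendix C contains the proof. Cycles and paths thus determine the optimal accuracy for every target.

For example, one full-batch step of size $\eta$ from $0$, on $N$ samples, has expected test loss

$$\frac v2-\eta|b|^2+\frac{\eta^2}2\Big(b^\top Hb+\frac{v\operatorname{tr}H^2+b^\top Hb}N\Big).$$

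For bounded $\eta$ and $N\ge d$, we read off $w_n\le C(n^{-1/2}+dn^{-3/2})$.

**Corollary 1.** *Fix $j\ge3$ and $j'\ge2$. Suppose that $[v]=0$, that the first differing cycle has $[\operatorname{tr}H^j]\asymp d$, and that the first differing path has $[b^\top H^{j'-2}b]\asymp1$. Let*

$$\alpha=\min\{1-2/j,\ 1-1/j'\}.$$

*Then $\mathrm{Hel}\to0$ if $n=o(d^\alpha)$, and $\mathrm{Hel}\ge c$ if $n\ge d^\alpha$.*

*Proof.* Take $\delta<1-\alpha$ and $K\ge j,j'$ large. Cycle gaps are $O(d)$ and path gaps are $O(1)$, so the first nonzero terms dominate $\Gamma$. Monotonicity in $n$ covers the remaining sample sizes. ∎

**Corollary 2.** *The order $1/\delta$ of the degree in (5) cannot be improved.*

*Proof.* Let $j$ be the largest integer below $2/\delta$, and let $j$ divide $d$. Take $b=0$ and $v=1$. With $T_j$ the Chebyshev polynomial, let the two spectra be the roots of $T_j(s-2)=\pm\frac12$, each repeated $d/j$ times. Their power sums agree below order $j$ and differ by $\Theta(d)$ at order $j$. Moments of the rotated pilots of order below $2j$ depend only on the agreeing power sums, so $\Delta_{2j-1}=0$. Yet $\mathrm{Hel}\ge c$ at $n=\lfloor d^{1-\delta}\rfloor$ by Proposition 1. ∎

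### 4.2. Non-Gaussian Data

A *log-concave pilot* consists of independent $x_1,\dots,x_n\in\mathbb R^d$ with smooth densities $e^{-V_i}$ such that

$$\lambda^{-1}I\preceq\nabla^2V_i\preceq\lambda I,\qquad|\mathbb Ex_i|\le\lambda.$$

The $V_i$ may differ, so we may condition on labels. Let $G$ be the Gram matrix and $G_S$ its principal submatrix on $S$. For $n<d$, the invariant statistics are exactly the functions of $G$. In this nonparametric setting we bound the number of samples in each interaction, which corresponds to the number of tie classes in a diagram.

**Key Lemma 2.** *Let $n\le d^{1-\delta}$, $r=d^{-\delta/2}$, and $K\ge2$. Let $\psi$ depend on at most two samples, with $|\psi|\le1$. There are functions $q_S$, bounded by $d^C$, such that*

$$\Big\|\mathbb E[\psi\mid G]-\sum_{|S|\le K}q_S(G_S)\Big\|\le Cr^{K-1}.$$

**Theorem 3.** *For every $A>0$ there are $k=O((1+A)/\delta)$ and $A'$ such that any two log-concave pilots of size $n\le d^{1-\delta}$ satisfy the following.*

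*(a) Attach an independent Brownian motion to each sample. There is a rotation-invariant statistic $\Lambda=\sum_{|S|\le k}\Lambda_S$, where $\Lambda_S$ uses only the samples and motions indexed by $S$, such that*

$$\mathbb P(\Lambda>0)-\mathbb P'(\Lambda>0)\ge\mathrm{TV}(G,G')-d^{-A}.$$

*(b) If $\mathrm{TV}(G_S,G'_S)\le d^{-A'}$ whenever $|S|\le k$, then $\mathrm{TV}(G,G')\le d^{-A}$.*

Thus one threshold on a sum of $k$-sample interactions is, up to $d^{-A}$, the best invariant test. Appendix D contains the proofs.

## 5. Conclusion

We showed that for sublinear pilots from Gaussian sources, **finitely many diagrams are optimal for every invariant forecast**. The underlying comparison of Hellinger distance with cumulants uses no symmetry and applies to any concentrated Gaussian mixture.

The results have limits. They assume well-conditioned data, and their constants deteriorate as $\delta\to0$. The diagrams can be computed in polynomial time, but the search over plausible sources may be expensive. For log-concave data we bound the order of interactions and do not obtain a finite list of statistics.

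## References

Adamczak, R. and Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 2015.

Anonymous. A space-time approach to analyzing stochastic gradient descent. *Manuscript*, n.d.

Bakry, D., Gentil, I., and Ledoux, M. Analysis and geometry of Markov diffusion operators. *Springer*, 2014.

Bandeira, A., Niles-Weed, J., and Rigollet, P. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.

Bubeck, S. and Ganguly, S. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. Sampling is as easy as learning the score. *ICLR*, 2023.

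Chételat, D. and Wells, M. The middle-scale asymptotics of Wishart matrices. *Annals of Statistics*, 2019.

Devroye, L., Mehrabian, A., and Reddad, T. The total variation distance between high-dimensional Gaussians. *arXiv*, 2018.

Dicker, L. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

Fathi, M. Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica*, 2021.

Föllmer, H. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.

Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. *arXiv*, 2024.

Hopkins, S. Statistical inference and the sum of squares method. *Cornell Thesis*, 2018.

Hsieh, J.-T., Kane, D., Kothari, P., Li, J., Mohanty, S., and Tiegel, S. Rigorous implications of the low-degree heuristic. *arXiv*, 2026.

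Kong, W. and Valiant, G. Spectrum estimation from samples. *Annals of Statistics*, 2017.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Kunisky, D. Low coordinate degree algorithms I. *arXiv*, 2024.

Kunisky, D., Moore, C., and Wein, A. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

Liptser, R. and Shiryaev, A. Statistics of random processes I. *Springer*, 2001.

Rush, C., Skerman, F., Wein, A., and Yang, D. Is it easier to count communities than find them? *ITCS*, 2023.

Valiant, P. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

Verzelen, N. and Gassiat, E. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

Weyl, H. The classical groups. *Princeton University Press*, 1939.

Wu, Y. and Yang, P. Polynomial methods in statistical inference. *Foundations and Trends in Communications and Information Theory*, 2020.

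## A. Derivation of Key Lemma 1

For $f$ of polynomial growth, define

$$T_kf(\omega)=\nabla_\mu^k\,\mathbb E[f(Y)\mid\omega],\qquad a_k(f)=\|T_kf\|.$$

Parseval's identity for Hermite polynomials reads

$$\mathbb E[fh\mid\omega]=\sum_{k\ge0}\frac1{k!}\langle\Sigma^{\otimes k}T_kf,T_kh\rangle. \tag{6}$$

In particular, $a_k(f)\le\sqrt{k!}\,\|f\|$. We have $\nabla_\mu T_k=T_{k+1}$ and, by the heat equation, $\nabla_\Sigma T_k=\frac12T_{k+2}$. Applying (2) entrywise gives

$$\|T_kf-\mathbb ET_kf\|\le\rho\,\big(a_{k+1}(f)+a_{k+2}(f)\big). \tag{7}$$

Let $m(Y)=\mathbb E[\psi\mid Y]$, which has linear growth, and put $r=\sqrt\rho$. We may assume that $r$ is below a constant depending on $K,\lambda$, since otherwise $q=0$ works.

Choose $q_K$ of degree at most $K$ so that $f_K=m-q_K$ satisfies $\mathbb ET_kf_K=0$ for all $k\le K$. This is possible because $\mathbb ET_kq=\mathbb E\nabla^kq(Y)$, so the equations are triangular in the coefficients of $q$. Downward induction using (7) yields

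$$a_k(f_K)\le Cr^{K+1-k}\|f_K\|\qquad(0\le k\le K+2). \tag{8}$$

We prove $\|f_K\|\le Cr^K\|\psi\|$ by induction on $K$. The case $K=0$ is immediate.

Let $K\ge1$. For $1\le k\le K$ we have $T_km=T_kf_{k-1}$, so the induction hypothesis gives $a_k(m)\le Cr^{k-1}\|\psi\|$. This bound also holds trivially for $k=0$.

Write $f=f_K$. Since $f$ depends only on $Y$,

$$\|f\|^2=\mathbb E[f\psi]-\mathbb E[fq_K].$$

Apply (6) to both terms. Only orders $k\le1$ occur in the first, and only $k\le K$ in the second. By (8),

$$\begin{aligned}\|f\|^2&\le C\sum_{k\le1}a_k(f)\|\psi\|+C\sum_{k\le K}a_k(f)\big(a_k(m)+a_k(f)\big)\\&\le Cr^K\|f\|\|\psi\|+Cr^2\|f\|^2.\end{aligned}$$

Absorbing the last term completes the induction. ∎

## B. Derivation of Theorem 1

### B.1. Polynomials and Cumulants

**Lemma 1.** *If $Y$ is a $\rho$-mixture and $q$ is a tensor-valued polynomial of degree at most $L$, then*

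$$\|\nabla q\|\asymp\mathrm{sd}\,q\asymp\sum_{k=1}^L|\mathbb E\nabla^kq|,\qquad\|q\|_8\le C\|q\|.$$

*Proof.* The Gaussian Poincaré inequality bounds the mean conditional variance of $q$ by $\lambda\|\nabla q\|^2$. Since $a_1(q),a_2(q)\le\|\nabla q\|$, inequality (7) bounds the variance of the conditional mean by $4\|\nabla q\|^2$. Thus $\mathrm{sd}\,q\le C\|\nabla q\|$. Conversely, the Hermite expansion and $\Sigma\succeq I$ give $\|\nabla q\|^2\le L\operatorname{Var}q$. Iterating these two inequalities proves the equivalences.

Applying the first to $|q|^2$ gives

$$\|q\|_4^4\le\|q\|^4+C\|q\|_4^2\|\nabla q\|_4^2.$$

Induction on the degree yields $\|q\|_4\le C\|q\|$. Applying that bound to $|q|^2$ gives the last claim. ∎

For two $\rho$-mixtures, define

$$\mathrm{Adv}=\sup_{1\le\deg q\le L}\frac{|\mathbb Eq(Y')-\mathbb Eq(Y)|}{\mathrm{sd}\,q(Y)}.$$

The supremum is finite and attained, because $Y$ has a density and the space of polynomials is finite-dimensional.

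**Lemma 2.** *If either of $\mathrm{Adv}$ and $\Delta_L$ is at most $1$, the other is at most $C$ times it. Also, for $\deg q\le L$,*

$$\mathrm{sd}\,q(Y')\le C(1+\mathrm{Adv})\,\mathrm{sd}\,q(Y). \tag{9}$$

*Proof.* Define symmetric tensors $M_k$ by the formal series

$$\sum_k\frac{\langle M_k,z^{\otimes k}\rangle}{k!}=\frac{\mathbb Ee^{z\cdot Y'}}{\mathbb Ee^{z\cdot Y}}.$$

Then $\mathbb Eq(Y')=\sum_k\langle M_k,\mathbb E\nabla^kq(Y)\rangle/k!$, as one checks on $e^{z\cdot y}$ and extends by comparing coefficients. The symmetric tensors $\mathbb E\nabla^kq(Y)$ can be prescribed freely. So Lemma 1 gives $\mathrm{Adv}\asymp\sum_{k=1}^L|M_k|$.

The logarithm of the series has the cumulant differences as its coefficients. Each family is therefore a universal polynomial, without constant term, in symmetrized tensor products of the other. The Euclidean norm is submultiplicative for such products, which proves the first claim.

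Applying the definition of $\mathrm{Adv}$ entrywise gives $|\mathbb E\nabla^kq(Y')|\le(1+\mathrm{Adv})\|\nabla^kq(Y)\|$. Lemma 1 now gives (9). ∎

### B.2. Comparing Drifts

Let $\mathbb E|X|^2<\infty$, and let $Y_t=tX+B_t$ on $[0,T]$, with $B$ an independent Brownian motion. Put $m_t(y)=\mathbb E[X\mid Y_t=y]$. For a measurable drift $s$, define

$$\Lambda_s(y)=\int_0^Ts_t(y_t)\cdot dy_t-\frac12\int_0^T|s_t(y_t)|^2dt.$$

We use two standard filtering facts (Liptser & Shiryaev, 2001, Chapter 7). The path law has strictly positive density $e^{\Lambda_m}$ with respect to Wiener measure $\mathbb W$. Also, $W_t=Y_t-\int_0^tm_u(Y_u)\,du$ is a Brownian motion.

**Lemma 3.** *If $\varepsilon^2=\int_0^T\mathbb E|(m_t-s_t)(Y_t)|^2dt<\infty$, then $\|e^{\Lambda_m/2}-e^{\Lambda_s/2}\|_{L^2(\mathbb W)}\le\varepsilon$.*

*Proof.* The path law is equivalent to $\mathbb W$, so $\Lambda_s$ is defined $\mathbb W$-almost surely. As the endpoint of a positive local martingale, $e^{\Lambda_s}$ has integral at most $1$. Under the path law,

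$$\Lambda_m-\Lambda_s=\int(m-s)\cdot dW+\tfrac12\int|m-s|^2dt$$

has mean $\varepsilon^2/2$. Jensen's inequality gives $\int e^{(\Lambda_m+\Lambda_s)/2}d\mathbb W\ge e^{-\varepsilon^2/4}$. Now expand the square. ∎

In particular, if one drift approximates those of two processes with errors $\varepsilon$ and $\varepsilon'$, their laws are within Hellinger distance $\varepsilon+\varepsilon'$.

### B.3. Proof of the Theorem

Take $L=2K$.

**The lower bound.** Let $q$ attain $\mathrm{Adv}$, with mean zero and unit variance under $Y$. Cauchy–Schwarz and (9) give

$$\mathrm{Adv}\le\mathrm{Hel}\cdot\big(\|q(Y)\|+\|q(Y')\|\big)\le C\,\mathrm{Hel}\cdot(1+\mathrm{Adv}).$$

Lemma 2 finishes the argument.

**The last assertion.** By (4) and (9), $\mathrm{Adv}\le C\gamma(1+\mathrm{Adv})$. For small $\gamma$, absorb the last term and apply Lemma 2.

**The upper bound.** Put $\Delta=\Delta_{2K}$ and $\tau=\sqrt p\,\rho^{K/6}$. We may assume both are at most $1$. Let $X\mid\omega\sim\mathcal N(\mu,\Sigma-I)$, so that $Y_1$ has the law of $Y$. Define the primed objects in the same way.

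Fix $t\in(0,1]$ and write $U=Y_t/\sqrt t=\sqrt tX+Z$, with $Z$ standard Gaussian. Its parameter $(\sqrt t\mu,\ I+t(\Sigma-I))$ is a $1$-Lipschitz image of $\omega$, so $U$ is a $\rho$-mixture. Cumulant differences of order $k$ scale by $t^{k/2}$, so

$$\Delta_{2K}(U,U')\le\sqrt t\,\Delta. \tag{10}$$

Let $m=\mathbb E[X\mid U]$, and let $s$ be its orthogonal projection onto polynomials of degree at most $K$. The coefficients of $s$ are continuous in $t$.

The function $\mathbb E[X_i\mid\omega,U]-\mathbb EX_i$ is affine in $U$. Also $\|X_i-\mathbb EX_i\|_8\le\|Y_i-\mathbb EY_i\|_8\le C$. Hence Key Lemma 1 gives $\|m_i-s_i\|\le C\rho^{K/2}$, while Lemma 1 gives $\|m_i-s_i\|_8\le C$. Interpolating and summing over coordinates,

$$\|m-s\|_4\le C\tau. \tag{11}$$

Put $h=s'-s$ and consider the polynomial

$$q(u)=u\cdot h(u)-\operatorname{div}h(u)-\sqrt t\,s(u)\cdot h(u),$$

which has degree at most $2K$. We have

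$$q(U)=\mathbb E[Z\cdot h(U)-\operatorname{div}h(U)\mid U]+\sqrt t\,(m-s)\cdot h. \tag{12}$$

By Gaussian integration by parts given $X$, the first term has mean zero and squared norm at most $\|h\|^2+\|\nabla h\|^2\le C\|h\|^2$. The second term has mean zero by orthogonality. Its norm is at most $C\|h\|$ by (11) and Lemma 1. So $\mathbb Eq(U)=0$ and $\mathrm{sd}\,q(U)\le C\|h(U)\|$.

The primed version of (12) gives

$$\mathbb Eq(U')=\sqrt t\,\mathbb E\big[((m'-s)\cdot h)(U')\big]=\sqrt t\,\|h(U')\|^2.$$

By Lemma 2 and (10), it follows that $\|h(U')\|^2\le C\Delta\|h(U)\|$. The same holds with $U$ and $U'$ exchanged. Therefore both norms are at most $C\Delta$.

Uniformly in $t$, the drift $s$ thus approximates $m$ within $C\tau$ under the first law, and $m'$ within $C(\tau+\Delta)$ under the second. Lemma 3 with $T=1$ completes the proof. ∎

## C. Derivation of Proposition 1

**Reduction to one covariance matrix.** Let $\Sigma_g$ be the covariance of $(gx,y)$ given $g$. The cumulant generating function of the rotated pilot is that of the random matrix $\Sigma_g$, evaluated at $\frac12\sum_iz_iz_i^\top$. So odd cumulants vanish, and

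$$[\kappa_{2j}(Y)]\asymp n^{j/2}[\kappa_j(\Sigma_g)]\qquad(j\le K\le n). \tag{13}$$

For the upper bound, $\kappa_{2j}(Y)$ is a constant times the symmetrization of $\kappa_j(\Sigma_g)\otimes I_n^{\otimes j}$. For the lower bound, keep only entries in which $j$ distinct samples each appear twice.

The entry $v$ contributes only at $j=1$, giving $\sqrt n\,[v]$. Let $\kappa_{j,a}$ be the block with $a$ slots equal to $gb$ and $j-a$ slots equal to $gHg^\top$. It is an invariant polynomial in $(b,H)$. By the first fundamental theorem, it is a tensor-valued polynomial of degree at most $j$ in

$$t_i=d^{-1}\operatorname{tr}H^i,\qquad u_i=b^\top H^ib\qquad(i\le j-a).$$

It vanishes for odd $a$ and involves no $u_i$ when $a=0$.

**Size of the blocks.** For now, allow any symmetric $H$ with $\|H\|_{\rm op}\le1$ and any $b$ with $|b|\le1$. Then $X=(gb,gHg^\top)$ has Poincaré constant at most $C/d$.

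Define the Appell tensors by $e^{z\cdot x}/\mathbb Ee^{z\cdot X}=\sum_k\langle A_k(x),z^{\otimes k}\rangle/k!$. They satisfy $\mathbb E\nabla^iA_k(X)=0$ for $i<k$. So $k$ applications of the Poincaré inequality give $\|\langle M,A_k(X)\rangle\|\le Cd^{-k/2}|M|$ for every tensor $M$.

For scalar $\xi$, the joint cumulant $\kappa(\xi,X,\dots,X)$ with $k$ copies of $X$ equals $\mathbb E[\xi A_k(X)]$. By duality its norm is at most $Cd^{-k/2}\|\xi\|$. Summing squares over the coordinates $\xi$ of one slot gives

$$|\kappa_{j,0}|\le Cd^{1-j/2},\qquad|\kappa_{j,a}|\le Cd^{(1-j)/2}\quad(a\ge1). \tag{14}$$

**From size to Lipschitz bounds.** Consider a tensor-valued polynomial of degree at most $j$ in $(t_1,\dots,t_j,u_0,\dots,u_{j-1})$. We claim that if it is bounded by $B$ at all points attained above, then it is $CB$-Lipschitz on any fixed bounded set.

Give $H$ distinct eigenvalues $s_1,\dots,s_j\in(0,1)$, each of multiplicity $\lfloor d/j\rfloor$, padding with zeros. Give $b$ squared projections $\beta_1,\dots,\beta_j$ onto their eigenspaces. As $d\to\infty$, we have $t_i\to\frac1j\sum_ls_l^i$ and $u_i=\sum_l\beta_ls_l^i$. By the Vandermonde determinant, these limits fill a set with nonempty interior. Choose interpolation nodes there. Nearby attained points have a uniformly invertible interpolation matrix, so all coefficients have norm at most $CB$. This proves the claim.

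Combining the claim with (14) gives, for our two sources,

$$[\kappa_{j,0}]\le Cd^{-j/2}\sum_{i\le j}[\operatorname{tr}H^i],\qquad[\kappa_{j,a}]\le Cd^{(1-j)/2}\sum_{i\le j-2}([u_i]+[t_i])\quad(a\ge2).$$

Since $n\le d$, (13) yields $\Delta_{2K}\le C\Gamma$.

**The converse.** Contract $\kappa_{j,0}$ around a cycle. This linear functional has norm $d^{j/2}$. By the moment–cumulant formula, the result is $\operatorname{tr}H^j$ plus a polynomial in $t_1,\dots,t_{j-1}$. By (14) and the claim, that polynomial is $Cd$-Lipschitz. Hence

$$[\operatorname{tr}H^j]\le d^{j/2}[\kappa_{j,0}]+C\sum_{i<j}[\operatorname{tr}H^i].$$

Likewise, contracting $\kappa_{j,2}$ along a path gives

$$[u_{j-2}]\le d^{(j-1)/2}[\kappa_{j,2}]+C\sum_{i<j-2}[u_i]+C\sum_{i\le j-2}[t_i].$$

Multiply by the weights in $\Gamma$ and induct on $j$. By (13), $\Gamma\le C\Delta_{2K}$. ∎

## D. Derivations for Log-Concave Data

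We use the following standard facts (Bakry et al., 2014). A density $e^{-V}$ with $\lambda^{-1}$-strongly convex $V$ has Poincaré constant at most $\lambda$, and its Lipschitz functions have Gaussian tails. If $\nabla^2V\preceq\lambda I$, its covariance is at least $\lambda^{-1}I$, by the Cramér–Rao inequality.

For a function $F$ of some samples, put

$$\partial_\Omega F(x)=\tfrac d{ds}F(e^{s\Omega}x)\big|_{s=0},\qquad|\partial F|=\sup_{|\Omega|=1}|\partial_\Omega F|.$$

### D.1. A Poincaré Inequality on Orbits

**Lemma 4.** *Fix $k$. If $F$ is a bounded measurable function of $k$ samples and is $C^1$ along each orbit, then*

$$\mathbb E\operatorname{Var}(F\mid G)\le\frac Cd\,\mathbb E|\partial F|^2+Ce^{-cd^{1/4}}\|F\|_\infty^2.$$

*Proof.* The idea is to blur the conditioning, which restores convexity. Assume $|F|\le1$. View $x$ as a $d\times k$ matrix, and put $V(x)=\sum_iV_i(x_i)$. In polar coordinates $x=uG^{1/2}$, the density with respect to uniform $u$ and Lebesgue $G$ is

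$$\pi(u,G)\propto e^{-V(uG^{1/2})}(\det G)^{(d-k-1)/2}.$$

*A typical set.* Let

$$\nu(x)=|G-\mathbb EG|+|x^\top\nabla V-dI|.$$

Both matrices inside the norms have mean zero and gradients bounded by $C(\sqrt d+|x|)$. So $\mathbb E\nu\le C\sqrt d$. Concentration, after restricting to $|x|\le C\sqrt d$, gives $\mathbb P(\nu>d^{3/4})\le Ce^{-c\sqrt d}$.

Where $\nu\le4d^{3/4}$, all eigenvalues of $G$ are of order $d$. A variation $\dot G$ at fixed $u$ induces $\dot x=xM$ with $|M|\le C|\dot G|/d$. The corresponding derivative of $\log\pi$ is

$$-\langle x^\top\nabla V-(d-k-1)I,\ M\rangle=O(d^{-1/4}|\dot G|).$$

We conclude:

$(\ast)$ Starting where $\nu\le3d^{3/4}$, moving $G$ by at most $2d^{1/4}$ changes $\nu$ by $O(d^{1/4})$ and changes $\pi$ by a bounded factor.

*Blurring.* Let $\xi$ be an independent symmetric $k\times k$ matrix with density proportional to $e^{-|\xi|/4\lambda}$. Put $\hat G=G+\xi$. Given $\hat G$, the potential of $x$ is

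$$V(x)+\frac1{4\lambda}\sup_{|M|\le1}\langle M,x^\top x-\hat G\rangle.$$

Each quadratic in the supremum has Hessian at least $-2I$. So the potential is $(2\lambda)^{-1}$-strongly convex, and the conditional law has Poincaré constant at most $2\lambda$.

Choose a Lipschitz cutoff $\chi(x,\hat G)\in[0,1]$ with $|\nabla_x\chi|\le Cd^{1/4}$ such that:

- $\chi=1$ if $\nu\le2d^{3/4}$ and $|\xi|\le d^{1/4}$;
- $\chi=0$ unless $\nu\le3d^{3/4}$ and $|\xi|\le2d^{1/4}$.

Then $\mathbb P(\chi\ne1)\le Ce^{-cd^{1/4}}$. On the support of $\chi$, let $\hat x=u\hat G^{1/2}$. There $u$ has derivative $O(d^{-1/2})$ in $x$, and each tangent vector $\dot u$ equals $\Omega u$ for some $|\Omega|\le C|\dot u|$. With $q(\hat G)=\mathbb E[\chi F(\hat x)\mid\hat G]$, the conditional Poincaré inequality gives

$$\mathbb E\big(\chi F(\hat x)-q(\hat G)\big)^2\le\frac Cd\,\mathbb E\big[\chi\,|\partial F|^2(\hat x)\big]+Ce^{-cd^{1/4}}.$$

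*Removing the blur.* By $(\ast)$, the law of $\hat x$ weighted by $\chi$ has density at most $C\pi$ everywhere. Also by $(\ast)$, its law restricted to $\{\chi=1\}$ has density at least $c\pi$ wherever $\nu\le d^{3/4}$. The Gram matrix of $\hat x$ is $\hat G$. So the last display bounds $\mathbb E[(F-q(G))^2;\ \nu\le d^{3/4}]$ as required. The complementary event is negligible because $|q|\le1$. ∎

### D.2. Proof of Key Lemma 2

Let $f$ be a bounded function of $G$. Put $F_T=\mathbb E[f\mid x_T]$, and let

$$f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F_T,\qquad a_k(f)^2=\sum_{|S|=k}\|f_S\|^2.$$

The $f_S$ are the orthogonal Hoeffding components of $f$.

**Invariance links adjacent levels.** Let $\sigma_j=-\Omega x_j\cdot\nabla V_j(x_j)$. Integration by parts gives $\mathbb E\sigma_j=0$ and

$$\mathbb E\sigma_j^2=\mathbb E\langle\Omega x_j,\nabla^2V_j\,\Omega x_j\rangle+\operatorname{tr}\Omega^2\le C|\Omega|^2.$$

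By invariance,

$$F_T(gx_T)=\int f(x_T,z)\prod_{j\notin T}e^{-V_j(gz_j)}\,dz.$$

So $F_T$ is $C^1$ along orbits, and $\partial_\Omega F_T=\sum_{j\notin T}\mathbb E_j[F_{T\cup j}\sigma_j]$, where $\mathbb E_j$ averages over $x_j$. Inclusion–exclusion gives

$$\partial_\Omega f_S=\sum_{j\notin S}\mathbb E_j[f_{S\cup j}\sigma_j]-\sum_{j\in S}\mathbb E_j[f_S\sigma_j].$$

Apply Cauchy–Schwarz and Lemma 4, and use $n/d\le r^2$:

$$\sum_{|S|=k}\mathbb E\operatorname{Var}(f_S\mid G_S)\le Cr^2a_{k+1}(f)^2+\frac Cd\,a_k(f)^2+Cn^ke^{-cd^{1/4}}\|f\|_\infty^2. \tag{15}$$

**Removing low levels.** A *sweep at level $k$* replaces $f$ by

$$f-\sum_{|S|=k}\mathbb E[f_S\mid G_S].$$

It preserves invariance and all levels above $k$. It multiplies the sup norm by at most $1+(2n)^k$. The new $a_k^2$ is at most the left side of (15). So repeated sweeps shrink the contribution of the old $a_k^2$ by a factor $C/d$ each time.

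Start from $m=\mathbb E[\psi\mid G]$. Sweep repeatedly at level $K$, then at level $K-1$, and so on down to $0$. At each level the initial norm is polynomial in $d$. A bounded number of sweeps therefore achieves

$$a_k\le Cr\,a_{k+1}+r^{2K+1},$$

and later sweeps preserve this. We obtain $f=m-q$, with $q$ of the required form and

$$a_k(f)\le Cr^{K+1-k}(\|f\|+r^K)\qquad(k\le K).$$

**Bounding the remainder.** Induct on $K$. For $3\le k\le K$, the level-$k$ components of $m$ equal those of its remainder of order $k-1$. So $a_k(m)\le Cr^{k-2}$, a bound that is trivial for $k\le2$. As in Appendix A,

$$\begin{aligned}\|f\|^2=\mathbb E[f\psi]-\mathbb E[fq]&\le\sum_{k\le2}a_k(f)+\sum_{k\le K}a_k(f)\big(a_k(m)+a_k(f)\big)\\&\le Cr^{K-1}(\|f\|+r^K)+Cr^2(\|f\|+r^K)^2.\end{aligned}$$

Hence $\|f\|\le Cr^{K-1}$. ∎

### D.3. Proof of Theorem 3

Let $X=gx$ be the rotated pilot, viewed as a $d\times n$ matrix. Then $\mathrm{TV}(X,X')=\mathrm{TV}(G,G')$. Run $Y_t=tX+B_t$ up to time $T=d^{2A+4}$. The Fisher information of $x$ is at most $\lambda I$, so

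$$\mathrm{TV}(Y_T/T,\,X)\le C\sqrt{nd/T}\le Cd^{-A-1}. \tag{16}$$

**Approximating the score.** Fix $t\in[1/T,T]$ and let $y=Y_t/\sqrt{t^2+t}$. This is a rotation of $\alpha x+\beta z$, with $z$ standard Gaussian and $\alpha^2+\beta^2=1$.

The latter is again a log-concave pilot. Indeed, each column's potential has Hessian $\beta^{-2}I-\alpha^2\beta^{-4}\operatorname{Cov}(x_i\mid\alpha x_i+\beta z_i)$. The two covariance bounds recalled above, applied to the conditional law, place this between $(\alpha^2\lambda+\beta^2)^{-1}I$ and $(\alpha^2/\lambda+\beta^2)^{-1}I$.

In this step, $V$ and $G$ refer to the new pilot. Let $\sigma(y)$ be the gradient of the log-density of its rotated version. By invariance, the columns of $\sigma$ lie in the column space of $y$. Differentiating the rotation average of the density gives

$$M:=y^\top\sigma=-\mathbb E[y^\top\nabla V(y)\mid G],$$

where the expectation is under the unrotated law.

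Each entry inside this expectation depends on at most two samples. Truncating it at height $d^2$ costs an exponentially small error. So Key Lemma 2 gives a matrix $\hat M$ of $K$-sample interactions with $\|M-\hat M\|\le Cd^3r^{K-1}$.

Let $\bar G=\mathbb EG$, whose eigenvalues are of order $d$. For a unit vector $w\in\mathbb R^n$, the function $|yw|$ is $1$-Lipschitz in $y$. Concentration and a $\frac14$-net of size $9^n$ give

$$\|G-\bar G\|_{\rm op}\le Cdr\quad\text{with probability at least }1-Ce^{-cd^{1-\delta}}. \tag{17}$$

Put $Q=\sum_{i<K}(I-\bar G^{-1}G)^i\bar G^{-1}$. Summing the geometric series,

$$\sigma-yQM=(I-y\bar G^{-1}y^\top)^K\sigma.$$

On the event (17), the operator in parentheses has norm at most $Cr$ on the column space of $y$, and $\|yQ\|_{\rm op}\le C$. Jensen's inequality gives $\|\sigma\|\le Cd$. The complement of (17) is negligible, since all quantities have fourth moments polynomial in $d$. Therefore

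$$\|\sigma-yQ\hat M\|\le Cd^3r^{K-1}. \tag{18}$$

Each column of $yQ\hat M$ is a sum of rotation-equivariant terms, each involving at most $3K+1$ samples.

**Approximating the drift.** Tweedie's formula reads $m_t=Y_t/t+\sigma/\sqrt{t^2+t}$. For $t\ge1/T$, define $s_t$ by substituting $yQ\hat M$ for $\sigma$. For $t<1/T$, put $s_t=0$. The construction uses finitely many integrals against densities continuous in $t$, so it is jointly measurable. By (18),

$$\int_0^T\|m_t-s_t\|^2dt\le Cnd/T+Cd^6r^{2K-2}\log T\le Cd^{-2A-2}$$

for a suitable $K=O((1+A)/\delta)$. Construct $s'$ likewise, and take $k=6K+2$.

**Part (a).** Generate paths from the observed samples and their Brownian motions, and set $\Lambda=\Lambda_s-\Lambda_{s'}$. This is an invariant sum of $k$-sample terms, so its law is unaffected by rotating the data.

By Lemma 3, $e^{\Lambda_s}$ and $e^{\Lambda_{s'}}$ are within $Cd^{-A-1}$ in $L^1(\mathbb W)$ of the true path densities. Hence the event $\{\Lambda>0\}$ attains the total variation between the path laws up to $Cd^{-A-1}$. By (16), that total variation is at least $\mathrm{TV}(X,X')-Cd^{-A-1}$.

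**Part (b).** Fix $t\ge1/T$ and put $h=s'_t-s_t$. Let $\varepsilon_t,\varepsilon'_t$ be the two drift errors, and let primes on norms refer to the second law. We have

$$\|h\|^2=\mathbb E[h\cdot(X-s_t)]-\mathbb E[h\cdot(X-s'_t)].$$

The first term is at most $\varepsilon_t\|h\|$.

Both $h\cdot(X-s'_t)$ and $|h|^2$ are sums of polynomially many $k$-sample terms. Their second moments under either law are polynomial in $d$, with exponents independent of $A'$. By hypothesis and Cauchy–Schwarz, switching laws changes their expectations by at most $\zeta=d^{C-A'/2}$. Thus

$$\|h\|^2\le\varepsilon_t\|h\|+\varepsilon'_t\|h\|'+\zeta,\qquad(\|h\|')^2\le\|h\|^2+\zeta.$$

It follows that $\|h\|'\le C(\varepsilon_t+\varepsilon'_t+\sqrt\zeta)$.

Choose $A'$ so that $T\zeta\le d^{-2A-2}$. The single drift $s$ then approximates both true drifts with error $Cd^{-A-1}$. Lemma 3 and (16) give $\mathrm{TV}(X,X')\le d^{-A}$. ∎
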